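\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\cR}{\mathcal R}
\newcommand{\kl}{\mathrm{kl}}

\title{Thompson Sampling without Feel-Good Exploration\\
Fails in Multi-Armed Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dueling bandits, Thompson sampling draws two independent posterior samples and compares their favorite arms. Li, Zhao and Gu (2024) proved a nearly optimal regret bound after adding a Feel-Good term to the posterior, and their experiments led them to conjecture that the term may be unnecessary. We show that it cannot be dropped even with $K$ fixed arms, no contexts, a truncated standard Gaussian prior and the exact Bradley--Terry likelihood. Our instance has two nearly tied arms with reward about $B$, where $\sqrt{\log K}\ll B\lesssim\log K$, and $K-2$ arms with reward zero. For any fixed $\delta>0$, the expected regret exceeds $T^{1-\delta}$ at a horizon $T$ that is doubly exponential in $B$ and can be as large as $\exp(K^{\Omega(1)})$. On the same instance and with the same prior, the regret is at most $T^{1/2+o(1)}$ if we restore the Feel-Good term, replace comparisons by ratings, or delete the weak arms. The cause is that a weak arm which upsets the leader is granted many rematches, and the posterior gives the leader too much credit for winning them. A complementary upper bound shows that the failure ends by time $\exp(K^{O(1)})$.
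\end{abstract}

\section{Introduction}

Learning from human feedback relies on pairwise comparisons, which are usually described by the Bradley--Terry--Luce (BTL) model. The problem of choosing the comparisons online is the dueling bandit problem. A natural strategy is to draw two independent reward functions from a posterior and let their maximizers duel. Versions of this strategy have been used in multi-dueling bandits \citep{sui}, preference-based reinforcement learning \citep{novo} and feedback collection for language models \citep{dwar}.

\citet{li} gave a frequentist guarantee for such a strategy with linear rewards. Their algorithm, FGTS.CDB, has regret $\tilde O(d\sqrt T)$ in dimension $d$. Following \citet{zhang}, it tilts the posterior by a Feel-Good exploration term with weight $\mu$. The term has a price, since the tilted posterior need not be log-concave. In their ablation study (Section 8.3), the algorithm also did well with $\mu=0$. They conjectured that the randomness of the selected pair may already provide enough exploration, and left this open.

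With numerical rewards, Thompson sampling is known to fail when the arms are tied together by features or by the prior \citep{hamidi,combes,zhang}. When each arm has its own parameter and an independent prior, it is nearly minimax optimal \citep{ag17}. This unstructured setting is the most favorable one for the conjecture, so we ask:
\begin{center}
\textit{Can the Feel-Good term be dropped at least in plain $K$-armed dueling bandits?}
\end{center}
The answer is no. Our contributions are the following.
\begin{itemize}
\item We give an explicit instance with reward range about $B$ on which FGTS.CDB with $\mu=0$ has expected regret at least $T^{1-O((\log\log T/B)^2)}$ (Theorem~\ref{thm:lower}). The action set never changes, the features are orthonormal, and the prior is i.i.d.\ across arms. To our knowledge, this is the first polynomial failure of BTL posterior sampling in this setting.
\item We show that the failure comes from relative feedback. With ratings, the same prior costs only a factor $e^{O(B^2)}$ (Proposition~\ref{prop:ratings}), which is $T^{o(1)}$ at the horizons of our lower bound.
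\item We prove that the regret with $\mu=0$ is at most $\sqrt T\exp(O(KB^2+K^2\log\log T))$ (Theorem~\ref{thm:upper}). So the conjecture holds for fixed $K$ as $T\to\infty$, but for $B\asymp\log K$ the worst-case time until the regret stays below $T^{3/4}$ is $\exp(K^{\Theta(1)})$.
\end{itemize}

\noindent\textbf{Notation.} We write $s(x)=1/(1+e^{-x})$, $\varphi$ for the standard Gaussian density, and $\kl$ for the Bernoulli relative entropy. The letters $c,C$ denote positive constants that may change from line to line. They, and the constants in $O(\cdot)$, depend only on the parameter $\eta$ defined below.

\begin{table}[ht]
\centering\small
\caption{Expected regret on the instance of Theorem~\ref{thm:lower} when $\log\log T=o(B)$. Each arm has the same prior in all four rows.}
\begin{tabular}{lllll}
\toprule
Algorithm & Feedback & Arms & Regret & Source\\
\midrule
FGTS.CDB & duels & all & $\le T^{1/2+o(1)}$ & \citet{li}\\
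Thompson sampling & ratings & all & $\le T^{1/2+o(1)}$ & Proposition~\ref{prop:ratings}\\
Thompson sampling & duels & top two & $\le T^{1/2+o(1)}$ & Theorem~\ref{thm:upper}\\
Thompson sampling & duels & all & $\ge T^{1-o(1)}$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\noindent\textbf{Contextual dueling bandits.} Optimistic algorithms with $\tilde O(d\sqrt T)$ regret were given by \citet{saha} and \citet{bengs}. \citet{di} and \citet{yahmed} removed the exponential dependence on the reward range from the leading term. Feel-Good sampling remains under active study \citep{li26}. None of these results covers the unmodified posterior.

\noindent\textbf{Sampling-based algorithms for dueling bandits.} \citet{wu} keep a separate posterior for each pair and filter the arms with confidence bounds, so their algorithm differs from the one studied here. The guarantees for posterior sampling in \citet{novo} and \citet{wusun} are Bayesian, and thus do not conflict with ours. \citet{xu} found polynomial regret for a sampling rule that seeks the Borda winner under qualitative feedback.

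\noindent\textbf{Failures of Thompson sampling.} The closest work is \citet{hamidi}. For linear bandits, they add up small selection biases over many coordinates and then trap the learner on an uninformative action. We borrow both ideas. Their examples need an action whose feature vector aggregates the coordinates, and the one based on selection bias also needs a designed sequence of action sets. We have neither tool, so the algorithm's own choice of opponents must do the aggregation. The bias of adaptively collected means was studied by \citet{nie}, and bias from many nuisance parameters goes back to \citet{neyman}. As in \citet{honda}, our lower bound rests on an unlikely start whose effect lasts far longer than its inverse probability. Our upper bounds adapt the probability-of-optimism arguments of \citet{ag13} and \citet{abeille}.

\section{Problem Setting}

\noindent\textbf{Multi-armed dueling bandits.} There are $K\ge2$ arms with unknown rewards $\bt^*\in\mathbb R^K$. In round $t$ the learner selects arms $a_t^1,a_t^2$, and observes that $a_t^1$ wins with probability $s(\theta^*_{a_t^1}-\theta^*_{a_t^2})$. This is the model of \citet{li} with a single context and the standard basis vectors as features.

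\begin{assumption}\label{ass}
For some $B\ge2$, we have $\|\bt^*\|_\infty\le2B-1$, and the prior $p_0$ is $\mathcal N(0,I_K)$ restricted to $[-2B,2B]^K$.
\end{assumption}

The restriction makes the rewards bounded, as the analysis of FGTS.CD B requires.

\noindent\textbf{Learning objective.} Performance is measured by
\[
\Reg(T)=\sum_{t=1}^T\Big[\max_a\theta^*_a-\tfrac12\big(\theta^*_{a_t^1}+\theta^*_{a_t^2}\big)\Big].
\]

\section{Algorithm Description}

Fix $\eta\in(0,1]$. With $\mu=0$, the two posteriors of FGTS.CDB both equal
\[
\pi(\bt)\ \propto\ p_0(\bt)\prod_{\text{past rounds}}s(\theta_{\rm winner}-\theta_{\rm loser})^\eta .
\]
In each round, the algorithm draws $\bt^1,\bt^2$ independently from $\pi$ and plays $a_t^i=\arg\max_a\theta_a^i$. We call this algorithm TS. The value $\eta=1$ gives the exact posterior and is used in the experiments of \citet{li}. Their theorems use $\eta=1/4$.

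We write $p_a$ for the posterior probability that arm $a$ is best. A round with $a_t^1=a_t^2$ leaves $\pi$ unchanged. Hence, once $1-p_a\ll1/T$, the algorithm stops learning, whether or not $a$ is best.

\section{Main Results}

Let $\eps=s(-B)$, and consider the instance
\begin{equation}\label{eq:instance}
\bt^*=(B+\eps,\ B,\ 0,\dots,0).
\end{equation}

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1]$ there is a constant $C_0$ with the following property. Suppose that
\[
B\le\tfrac1{20}\log K\qquad\text{and}\qquad C_0\sqrt{\log K}\le\log\log T\le B/C_0 .
\]
Then, with the prior of Assumption~\ref{ass}, the regret of TS on \eqref{eq:instance} satisfies
\[
\E[\Reg(T)]\ \ge\ T^{\,1-C_0(\log\log T/B)^2}.
\]
\end{theorem}

\begin{remark}
Fix $\delta>0$ and let $K$ be large. For $B=\frac1{20}\log K$, the regret is at least $T^{1-\delta}$ at $T=\lceil\exp(K^{c_\delta})\rceil$, for some $c_\delta>0$. At the other extreme we may take $B=C_\delta\sqrt{\log K}$, which is within a constant factor of the largest reward in a typical draw from the prior. The regret is then at least $T^{1-\delta}$ at a horizon that is superpolynomial in $K$. In particular, TS admits no bound of the form $\mathrm{poly}(K)\,e^{\mathrm{poly}(B)}\,T^{1-\delta}$.
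\end{remark}

\begin{remark}
Theorem 6.2 of \citet{li}, in the explicit form of their Appendix A.3, applies to this prior with reward bound $2B$ and decoupling coefficient $K$. With $\eta=1/4$ and their choice of $\mu>0$, it gives regret $O(e^{2B}K\sqrt{T\log T})$ on \eqref{eq:instance}. This is $T^{1/2+o(1)}$ under the hypotheses of Theorem~\ref{thm:lower}. Changing only $\mu$ therefore moves the exponent from $1/2$ to nearly $1$.
\end{remark}

The next theorem bounds how long the failure can last.

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, for all $T\ge16$ the regret of TS satisfies
\[
\E[\Reg(T)]\le\sqrt T\,\exp\big(C(KB^2+K^2\log\log T)\big).
\]
\end{theorem}

For $B\le\log K$ and $\log T\ge K^3$, this bound is $T^{1/2+o(1)}$. So the horizon $\exp(K^{c_\delta})$ above can be improved only in the power of $K$.

The top two rewards in \eqref{eq:instance} lie in the tail of the prior. The following proposition shows that this alone does not explain Theorem~\ref{thm:lower}.

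\begin{proposition}\label{prop:ratings}
Suppose instead that the learner pulls one arm per round and observes its reward plus $\mathcal N(0,1)$ noise. Under Assumption~\ref{ass}, for all $T\ge16$, Thompson sampling with the Gaussian likelihood raised to the power $\eta$ has expected regret at most $e^{CB^2}\sqrt{KT}\log^4(KT)$.
\end{proposition}

\section{Overview of Proof}

This section is informal. Complete proofs are in the appendices. We call arms $3,\dots,K$ the \emph{crowd}, and a win by a crowd arm over arm 1 or 2 an \emph{upset}. Upsets have probability about $\eps$.

\subsection{The Rematch Bias}

Suppose that arm 2 leads, so that nearly every informative round pits it against a crowd arm. If that arm has played $n$ duels and scored $L$ upsets, it is selected at a rate roughly proportional to $(2^{-n}e^{BL})^\eta$. The arms without an upset therefore all have about the same number $h$ of duels, while an arm with an upset has $h+\Omega(B)$.

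A fraction of about $\eps h$ of the crowd has scored an upset. These arms account for a larger fraction, $\eps(h+\Omega(B))$, of the leader's duels. The posterior believes that they are stronger than the rest, although they are not. It therefore overrates the leader by $\Omega(\eps B)$, relative to an arm that met a uniform sample of the crowd once each.

\subsection{From Bias to Regret}

\noindent\textbf{Challenge 1: The learner chooses the schedule.} We need arm 1 to meet a uniform sample of the crowd. A short lucky start makes arm 1 the leader, and its first $N$ opponents are then distinct because $N$ is far below $\sqrt K$. Next, arm 2 takes over through a short series of direct duels. We force only these two short stretches.

\noindent\textbf{Challenge 2: The bias takes time to appear.} The reward of arm 1 has posterior precision about $\eps N$. A deficit $\beta$ thus makes $p_1$ about $\exp(-\eps N\beta^2)$, and creating that deficit by bad luck has a similar probability. We use luck only for a deficit of order $\eps w$, where $w\approx\log\log T$. This keeps arm 1 out until the rematch bias supplies a deficit of order $\eps B$ at no further cost. Choosing $\eps N(\eps B)^2\asymp\log T$ traps the algorithm for $T$ rounds with probability $T^{-O(w^2/B^2)}$.

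\section{Conclusion}

The guarantee of FGTS.CDB does not survive setting $\mu=0$, even in a setting where Thompson sampling with ratings works. Our lower bound concerns expected regret, and it is carried by an event of probability $T^{-O((\log\log T/B)^2)}$. It also needs a reward range that grows with $K$. We leave open whether TS can fail for constant $B$, or with a prior whose variance grows with $B$, and how small $\eta$ must be as a function of $K$ to prevent the failure.

\appendix

\section{Proof of Main Results}

\subsection{Proof of Theorem~\ref{thm:lower}}

\noindent\textbf{Parameters.} Let $m=K-2$, $w=\lceil\log\log T\rceil$ and $H=e^w$, so that $\log T\le H\le e\log T$. The hypotheses give $20B\le\log K\le w^2/C_0^2$ and $w\le2B/C_0$. We choose $C_0$ after all other constants. Then $w$ is as large as we wish, and for any fixed $a$ we may use
\begin{equation}\label{eq:scales}
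(B\log K)^a\le H,\qquad H^a\le e^B,\qquad e^{20B}\le K,\qquad K^a\le e^{w^2}.
\end{equation}
We use \eqref{eq:scales} without further comment. Set
\begin{gather*}
z=B^2,\qquad r=\lceil30z^2\rceil,\qquad \omega=15w/\eta,\qquad \tau_*=\lceil4Hm/\eta\rceil,\\
u=D\eps w,\qquad N=\lceil DH\eps^{-3}B^{-2}\rceil .
\end{gather*}
Here $D\ge1$ is a constant fixed in the proof of Lemma~\ref{lem:post}. The constants $c,C$ in Appendix~\ref{app:lemmas} do not depend on $D$. Note that $N\le e^{4B}$, $\eps N\ge e^{2B}$ and $\tau_*\le K^2$.

For any posterior $\pi$, define the event $\cR=\{B-w\le\theta_1\le\theta_2\le B+4w\}$ and
\[
\tilde p_j=\pi(\cR\text{ holds and crowd arm }j\text{ is best}),\qquad \Phi=\E_\pi[\varphi(\theta_2)\mathbf 1_{\cR}].
\]

\noindent\textbf{Scripts.} A \emph{script} is a sequence of duels with their outcomes. Let $Q$ be the following law on scripts.
\begin{itemize}
\item \emph{Stage 1.} Arm 1 plays $N$ duels, each against a uniformly random crowd arm that has not yet played. Each is an upset with probability $(1+2u)\eps$. Let $J$ be the set of these opponents.
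\item \emph{Stage 2.} Arms 1 and 2 play $3r$ duels. Arm 2 wins the first $2r$ and loses the last $r$.
\item \emph{Stage 3.} Arm 2 plays $\tau_*$ duels. Its opponent is crowd arm $j$ with probability proportional to the current $\tilde p_j$. The $i$-th duel is an upset with probability $\eps_i=\eps\max\{0,1-2z/\sqrt{\eps i}\}$.
\end{itemize}

At any point of a script, let $n_{1j}$ and $n_{2j}$ count the duels of crowd arm $j$ against arms 1 and 2. Let $n_j=n_{1j}+n_{2j}$, and let $L_j$ count the upsets scored by $j$. Let $U_1,U_2$ count the upsets suffered by arms 1 and 2. \emph{Step $\tau$} is the point after $\tau$ duels of Stage 3, and we write $k=\eps\tau$.

\begin{definition}
A script is \emph{good} if (G1) holds and, at every step $0\le\tau\le\tau_*$, there is $h\ge0$ for which (G2)--(G5) hold. The step is \emph{late} if $h\ge\omega+2$, and \emph{early} otherwise.
\begin{itemize}
\item[(G1)] For all $n\le N$, the first $n$ duels contain at most $\sqrt\eps\,n$ upsets. At the end of Stage 1, $(1+u)\eps N\le U_1\le2\eps N$.
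\item[(G2)] $k-5z\sqrt k\le U_2\le k-z\sqrt k+z^2$.
\item[(G3)] Every crowd arm has $L_j\le w$ and $h-\omega\le n_j\le h+\omega+3BL_j$.
\item[(G4)] At most $\eps N(h+2\omega)$ arms of $J$ have $L_j\ge1$, and at most $\eps N/H$ have $L_j\ge2$.
\item[(G5)] If the step is late, then $\sum_{j:L_j\ge1}n_{2j}\ge\eps\tau(h+B/5)$.
\end{itemize}
\end{definition}

Averaging over the crowd and then applying (G3) gives
\begin{equation}\label{eq:counts}
\min_jn_j\le4H/\eta+1,\qquad h\le5H/\eta,\qquad\max_jn_j\le6H/\eta .
\end{equation}
At a late step all $n_j\ge2$, so $\tau\ge m\ge N$.

We compare scripts with a run of TS. Call a round \emph{idle} if both samples select arm 1 (until Stage 2 is complete) or both select arm 2 (afterwards). Idle rounds do not change $\pi$. We say that TS \emph{follows} a script if its non-idle rounds begin with that script. We let TS run beyond round $T$, so that this is well defined. The next four lemmas are proved in Appendix~\ref{app:lemmas}.

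\begin{lemma}\label{lem:rates}
If all crowd arms have $n_j\le H^2$ and $L_j\le w$, then $\tilde p_j\le e^{-B^2/3}$ and
\[
H^{-8}\,2^{-\eta n_j}e^{\eta BL_j/2}\ \le\ \tilde p_j/\Phi\ \le\ 2^{-\eta n_j}e^{2\eta BL_j}.
\]
\end{lemma}

\begin{lemma}\label{lem:good}
A script drawn from $Q$ is good with probability at least $1/2$.
\end{lemma}

\begin{lemma}\label{lem:post}
If $D$ is large enough, then along a good script $\pi(\cR^c)\le e^{-B^3}$ at early steps and $\pi(\cR^c)\le e^{-4H}$ at late steps.
\end{lemma}

For a scripted duel, the \emph{selection ratio} is the probability that the next non-idle round of TS selects the scripted pair, divided by the probability that $Q$ selects it. Both probabilities are conditional on the earlier duels.

\begin{lemma}\label{lem:start}
Along a good script, the product of the selection ratios over Stages 1 and 2 is at least $\exp(-H^{2/3})$. Moreover, $p_2\ge\exp(-CB^5)$ throughout these stages.
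\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a good script and a step of Stage 3, and let $\tilde P=\sum_j\tilde p_j$. Lemma~\ref{lem:post} gives $\Phi\ge\varphi(2B)/2\ge e^{-3B^2}$, and Lemma~\ref{lem:rates} gives $\tilde P\le K^{-3}$. At an early step all $n_j\le B^2$ by (G3), so $\tilde P\ge e^{-5B^2}$. At a late step, \eqref{eq:counts} gives $\tilde P\ge\Phi H^{-8}2^{-4H-1}\ge e^{-3H}$. In both cases Lemma~\ref{lem:post} yields
\begin{equation}\label{eq:p2}
1-p_2\le\tilde P+\pi(\cR^c)\le(1+K^{-3})\tilde P .
\end{equation}
The next non-idle round therefore selects $\{2,j\}$ with probability
\[
\frac{2p_2p_j}{1-p_2^2}\ge\frac{p_2\tilde p_j}{1-p_2}\ge(1-3K^{-3})\frac{\tilde p_j}{\tilde P}.
\]
Since $\tau_*\le K^2$, the selection ratios of Stage 3 have product at least $1/2$.

Let $Q'$ be the law that selects pairs as $Q$ does but draws outcomes from the true BTL model. We use the chain rule, the inequality $\kl(p,q)\le(p-q)^2/(q(1-q))$, and $\eps(1-\eps)\le s(-B-\eps)\le\eps$. They give
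\[
D_{\rm KL}(Q\|Q')\le C\eps Nu^2+Cr+\sum_{i\le\tau_*}\frac{8z^2}{i}\le CD^3\frac{Hw^2}{B^2}.
\]
By data processing, $Q(E)\log(1/Q'(E))\le D_{\rm KL}(Q\|Q')+\log2$ for any event $E$. We apply this to the set of good scripts using Lemma~\ref{lem:good}, and multiply by the selection ratios. With Lemma~\ref{lem:start}, we find that TS follows some good script with probability at least $\exp(-CD^3Hw^2/B^2)$.

Condition on the good script that TS follows. The lengths of the idle stretches are then independent geometric variables. By Lemma~\ref{lem:start}, Stages 1 and 2 take at most $(N+3r)\exp(CB^5)\le T/4$ rounds in expectation. So they end by round $T/2$ with probability at least $1/2$.

At step $\tau_*$, some arm has $n_j\ge4H/\eta$, so (G3) gives $n_j\ge4H/\eta-CBw$ for all $j$. By Lemma~\ref{lem:rates} and \eqref{eq:p2},
\[
1-p_2\le2Ke^{CBw}2^{-4H}\le e^{-2H}\le T^{-2}.
\]
So the $T$ rounds after the script are all idle with probability at least $1/2$.

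When both events occur, arm 1 is not played in any round $t\in(T/2,T]$, and each such round has regret at least $\eps$. Hence
\[
\E[\Reg(T)]\ge\frac{\eps T}{8}\exp\Big(-CD^3\frac{Hw^2}{B^2}\Big).
\]
The theorem follows because $\log(8/\eps)\le H/B^2$, $H\le e\log T$ and $w\le2\log\log T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
For each pair $e=(a,b)$ with $a<b$, draw in advance an independent sequence of outcomes with mean $q_e=s(\theta^*_a-\theta^*_b)$. Let $\hat q_{e,n}$ be the mean of its first $n$ terms, and let $Y_e=\max_{n\le T}\exp(n\,\kl(\hat q_{e,n},q_e))$. Put $\bar Y=\prod_e\min\{Y_e,T^2\}$. Lemma~\ref{lem:garivier} and independence give $\E\bar Y\le(C\log^3T)^{K^2}$.

In a given round, let $n_e$ and $\hat q_e$ be the current count and mean of pair $e$, and let $Y=\prod_e\exp(n_e\kl(\hat q_e,q_e))$. Call the round \emph{regular} if every factor is at most $T^2$. In that case $Y\le\bar Y$. By Lemma~\ref{lem:garivier}, irregular rounds contribute at most $CBK^2$ to the expected regret.

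Fix a regular round. Write $\mathbf v=\bt-\bt^*$ and $\|\mathbf v\|^2=\sum_{e=(a,b)}n_e(v_a-v_b)^2$. Let $\ell(\mathbf v)$ be the log-likelihood ratio of $\bt$ to $\bt^*$. Set $A=K\sqrt{\log T}$ and $\kappa=e^{-4B}/8$. On the support of the prior,
\begin{equation}\label{eq:lik}
-A\|\mathbf v\|-\|\mathbf v\|^2\le\ell(\mathbf v)\le\min\{\log Y,\ A\|\mathbf v\|-\kappa\|\mathbf v\|^2\}.
\end{equation}
The bound $\log Y$ follows by maximizing over each pair separately. The other two follow from Taylor's theorem, since Pinsker's inequality gives $\sum_en_e(\hat q_e-q_e)^2\le A^2$.

The cube $\|\mathbf v\|_\infty\le1/(2A\sqrt T)$ has prior mass at least $(\varphi(2B)/(A\sqrt T))^K$, and $\ell\ge-2$ on it. By \eqref{eq:lik}, there is thus $\rho\in[8B,(Ke^B\log T)^C]$, independent of the history, with $\pi(\|\mathbf v\|>\rho)\le1/T$.

The set $\mathcal S=\{\|\mathbf v\|\le\rho,\ \|\mathbf v\|_\infty\le4B\}$ is symmetric and has posterior mass at least $1/2$. Its scaled copy $\mathcal S/(A\rho)$ lies in the support and has $\ell\ge-2$. Any closed half-space with $\mathbf v=0$ on its boundary contains half of this copy. Comparing volumes and densities, the half-space has posterior mass at least $1/(MY)$, where $M=4e^{2+2KB^2}(A\rho)^K$.

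Let $G(\bt)=\max_a\theta_a-\sum_bp_b\theta_b\ge0$. The conditional expected regret of the round is $G(\bt^*)$. If $a^*$ is a best arm, then $G(\bt)\ge G(\bt^*)$ whenever $v_{a^*}\ge\sum_bp_bv_b$. Hence $G(\bt^*)\le MY\,\E_\pi G$.

The two selected arms have the same law, and $a_t^2$ is independent of $\bt^1$. So, with $\mathbf v=\bt^1-\bt^*$ and conditionally on the past,
\[
\E_\pi G=\E[v_{a_t^1}-v_{a_t^2}]\le\frac{8B}T+\E\bigg[\frac{2\rho\,\mathbf 1\{a_t^1\ne a_t^2\}}{\sqrt{n_{e_t}+1}}\bigg],
\]
where $e_t$ is the selected pair. The quantity in the last expectation sums over $t$ to at most $4\rho K\sqrt T$ on every trajectory. Since $Y$ and regularity are determined by the past, regular rounds contribute at most $M(8B+4\rho K\sqrt T)\,\E\bar Y$. This proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ratings}}

\begin{proof}
Let $n_a$ count the pulls of arm $a$, and let $Z_a$ be the standardized sum of its noise variables, with $Z_a=0$ if $n_a=0$. Before restriction to $[-2B,2B]$, its posterior is Gaussian with standard deviation $\sigma_a=(1+\eta n_a)^{-1/2}$. By Cauchy--Schwarz, the mean is within $y_a\sigma_a$ of $\theta_a^*$, where $y_a^2=4B^2+Z_a^2$. Let $\zeta=2B+3\sqrt{\log(KT)}$. Rounds in which some $y_a>\zeta$ contribute $O(B)$ in total.

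In any other round, the interval $[\theta_a^*,\theta_a^*+\sigma_a]$ lies in the support and has Gaussian mass at least $ce^{-y_a^2/2}/\zeta$. So the sample is optimistic, meaning $\theta_{a^*}\ge\theta^*_{a^*}$, with probability at least $p=ce^{-y_{a^*}^2/2}/\zeta$. It is accurate, meaning $|\theta_a-\theta_a^*|\le W_a:=4\zeta\sigma_a$ for all $a$, except with probability $p/(2T)$.

Let $\bar a$ minimize $W_a$ among the arms whose gap is at most $W_a$. For an accurate sample, the chosen arm $a_t$ has gap at most $2W_{\bar a}+W_{a_t}$. If the sample is also optimistic, this gap is at most $W_{a_t}$, and so $W_{a_t}\ge W_{\bar a}$. The conditional expected regret is thus at most $(5/p)\E W_{a_t}+4B/T$.

Finally, $\sum_tW_{a_t}\le C\zeta\sqrt{KT}$ on every trajectory. By Lemma~\ref{lem:garivier}, the maximum of $1/p$ over these rounds has expectation at most $C\zeta^5e^{2B^2}\log T$. Multiplying the two bounds proves the claim.
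\end{proof}

\section{Proof of Lemmas in Appendix A}\label{app:lemmas}

\subsection{The Posterior along a Script}

Scripts contain no duels within the crowd. Given $(\theta_1,\theta_2)=(x_1,x_2)$, the crowd coordinates are therefore independent, with densities
\begin{equation}\label{eq:nu}
\nu_j(\theta)\propto\varphi(\theta)\,e^{\eta L_j\theta}\prod_{i=1,2}(1+e^{\theta-x_i})^{-\eta n_{ij}},\qquad|\theta|\le2B .
\end{equation}
Let $\psi(x_1,x_2)$ be the log posterior density of $(\theta_1,\theta_2)$. It is concave, because marginals of log-concave densities are log-concave. Let $A_i=\sum_jn_{ij}\E_{\nu_j}s(\theta-x_i)$. Differentiating under the integral gives, in Stage 3,
\begin{equation}\label{eq:grad}
\begin{aligned}
\partial_1\psi&=-x_1+\eta\,\big(A_1-U_1+r-3r\,s(x_1-x_2)\big),\\
\partial_2\psi&=-x_2+\eta\,\big(A_2-U_2-r+3r\,s(x_1-x_2)\big).
\end{aligned}
\end{equation}
In Stage 1 the same formulas hold without the terms in $r$.

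\begin{lemma}\label{lem:crowd}
Suppose that $n_j\le H^2$ and $L_j\le w$.
\begin{itemize}
\item[(a)] $\E_{\nu_j}s(\theta-x_i)\le4He^{-x_i}$ for $i=1,2$.
\item[(b)] If $n_j\ge1$, and either $n_{2j}=0$ or $x_1\le x_2+1$, then $\E_{\nu_j}s(\theta-x_1)\ge c\min\{e^{-x_1},1/n_j\}$.
\item[(c)] If $x_1,x_2\ge B-w$, $0\le a\le w+2$, $b_1,b_2\ge0$ and $b_1+b_2\le H^2+1$, then
\[
\int_{-2B}^{2B}\varphi(\theta)e^{a\theta}\prod_i(1+e^{\theta-x_i})^{-b_i}\,d\theta=e^{a^2/2}\big(1+O(H^4\eps)\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (c), the product lies between $1-\sum_ib_ie^{\theta-x_i}$ and $1$, and the truncation changes $\int\varphi(\theta)e^{a\theta}d\theta$ by a fraction at most $e^{-B^2}$.

For (a), the product in \eqref{eq:nu} decreases in $\theta$, so removing it increases $\E e^\theta$. Thus $\E_{\nu_j}e^\theta\le2e^{\eta L_j+1/2}\le4H$, and we conclude by $s(x)\le e^x$.

For (b), let $y=\min\{0,x_1-\log n_j\}$. For $\theta\le y+1$, the product in \eqref{eq:nu} lies in $[\exp(-e^2),1]$. Since $y\le0$, we also have $\int_y^{y+1}\varphi\ge\frac12\int_{-\infty}^y\varphi$. As $e^{\eta L_j\theta}$ is nondecreasing, $\nu_j(\theta\ge y)\ge c$; this is trivial if $y\le-2B$. Finally, $s(y-x_1)\ge e^{y-x_1}/2$.
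\end{proof}

\subsection{Proof of Lemma~\ref{lem:rates}}

\begin{proof}
Fix $(x_1,x_2)$ for which $\cR$ holds. By Lemma~\ref{lem:crowd}(c), the normalizer of \eqref{eq:nu} is within a factor $2$ of $e^{\eta^2L_j^2/2}$. For $\theta\ge x_2$, the product in \eqref{eq:nu} is at most $2^{-\eta n_j}$. Hence
\[
\nu_j(\theta>x_2)\le2\cdot2^{-\eta n_j}\frac{\varphi(x_2)e^{\eta L_jx_2}}{x_2-\eta L_j}\le2^{-\eta n_j}e^{2\eta BL_j}\varphi(x_2)\le e^{-B^2/3}.
\]

Now take $\theta\in[x_2,x_2+H^{-2}]$. Then $\varphi(\theta)\ge\varphi(x_2)/2$. The product in \eqref{eq:nu} is at least $cH^{-5}2^{-\eta n_j}$, because $n_{2j}\le H^2$, $n_{1j}\le1$ and $x_2-x_1\le5w$. Hence
\[
\nu_j(\theta>x_2)\ge cH^{-7}2^{-\eta n_j}e^{\eta L_j(B-w)-\eta^2L_j^2/2}\varphi(x_2)\ge2H^{-8}2^{-\eta n_j}e^{\eta BL_j/2}\varphi(x_2).
\]

All other crowd arms lie below $x_2$ with probability at least $1-Ke^{-B^2/3}\ge1/2$. So $j$ is best with conditional probability between $\nu_j(\theta>x_2)/2$ and $\nu_j(\theta>x_2)$. Integrating over $\cR$ completes the proof.
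\end{proof}

\subsection{Proof of Lemma~\ref{lem:good}}

\begin{proof}
We exclude a fixed number of events, each of probability tending to zero as $C_0\to\infty$.

\medskip\noindent\textbf{Properties (G1) and (G2).} The running averages of the Stage 1 outcomes form a reverse martingale with mean at most $2\eps$. By Doob's inequality, one of them exceeds $\sqrt\eps$ with probability at most $2\sqrt\eps$. The bounds on $U_1$ follow from Chebyshev's inequality, since $\eps Nu^2\ge H/B^2$.

If $k\le4z^2$, then $U_2=0$ and (G2) holds. Otherwise $U_2$ is a sum of independent Bernoulli variables with mean in $[k-4z\sqrt k,\,k-2z\sqrt k]$. By Bernstein's inequality, it deviates from its mean by more than $z\sqrt k$ with probability at most $2e^{-z^2/3}$. A union bound over the steps gives (G2).

\medskip\noindent\textbf{Property (G3).} We embed Stage 3 in an auxiliary continuous time $t$. Let $E_{j,n}$ be independent $\mathrm{Exp}(1)$ variables, and let $R_j=\tilde p_j/\Phi$. Arm $j$ plays when the integral of $R_j$ since its previous Stage 3 duel, or since $t=0$, reaches $E_{j,n_j}$. By memorylessness, the resulting sequence of duels has law $Q$. We may assume the following for every $j$:
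\begin{itemize}
\item $E_{j,n}\le H$ for all $n\le H^2$;
\item among any $w$ consecutive variables $E_{j,n}$ with $n\le H^2$, one is at least $1/H$;
\item arm $j$ scores fewer than $w$ upsets in its first $H^2$ duels of Stage 3.
\end{itemize}
The total failure probability is at most $2KH^2(e^{-H}+e^{-w^2})+K(H^2\eps)^w$.

As long as all $n_j\le H^2$, we have $L_j\le w$, so Lemma~\ref{lem:rates} applies. Arm $j$ then spends time at most $H^92^{\eta n}$ with count $n$. Summing the geometric series gives
\begin{equation}\label{eq:clock}
t\le H^{10}2^{\eta n_j}.
\end{equation}
If arm $j$ has played at least $w$ duels in Stage 3, one of its last $w$ waiting times shows that
\[
t\ge H^{-1}2^{\eta(n_j-w)}e^{-2\eta BL_j}.
\]
Otherwise $n_j\le w$. Taking logarithms proves (G3) at every time $t$, with $h=\max\{0,\eta^{-1}\log_2t\}$. Then \eqref{eq:counts} holds, so by induction over the duels no count ever reaches $H^2$. At each step, we use the value of $h$ at the time when the step is reached.

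\medskip\noindent\textbf{Property (G4).} Call an upset \emph{first} if the arm had $L_j=0$ before it, and \emph{repeated} otherwise. By (G3), each arm of $J$ has entered at most $h+\omega$ duels of Stage 3 with $L_j=0$. Apply Lemma~\ref{lem:count} with $\rho=1/H$ to the first upsets of these arms. The number of arms in $J$ with $L_j\ge1$ is then at most
\[
U_1+(1+1/H)\,\eps N(h+\omega)+H\log K\le\eps N(h+2\omega),
\]
where we used (G1) and \eqref{eq:counts}. Each of these arms has played at most $H^2$ duels. By Lemma~\ref{lem:count} with $\rho=1$, they have scored at most $2\eps H^2\cdot\eps NH^2+\log K\le\eps N/H$ repeated upsets.

\medskip\noindent\textbf{Property (G5).} Consider a late step, reached at time $t$. Then $k\ge\eps m$, and $1\le t\le e^{5H}$ by \eqref{eq:counts}. Let $W$ be the number of arms with $L_j\ge1$. By Lemma~\ref{lem:count}, there have been at most $2\eps H^2W+\log K$ repeated upsets. Property (G2) gives $U_2\ge(1-H^{-2})k$. Hence $W\ge(1-3H^{-2})k$.

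Next we show that few first upsets are recent. Let $\xi=e^{-\eta B/4}$. Consider the process that counts upsets scored at a time $t'$ by an arm whose rate just before satisfies $R_j\le H^{10}/t'$. Its intensity is at most $\eps mH^{10}/t'$. By Lemma~\ref{lem:rates} and \eqref{eq:clock}, it counts every first upset of Stage 3. Apply Lemma~\ref{lem:count} to each interval $[e^{i\xi},e^{(i+3)\xi}]$ with $-3\le i\le5H/\xi$. There are fewer than $K$ such intervals, so we may assume that each contains at most
\[
6\xi\eps mH^{10}+2\log K\le\eps m/H^2\le k/H^2
\]
first upsets. One of these intervals contains $[(1-\xi)t,t]$.

So at least $(1-4H^{-2})k$ arms have had $L_j\ge1$ throughout $[(1-\xi)t,t]$. During that period, the lower bound on their rates carries an extra factor $e^{\eta B/2}$. The argument for \eqref{eq:clock} therefore gives $\xi t\le H^{10}2^{\eta n_j}e^{-\eta B/2}$, that is,
\[
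n_{2j}\ge n_j-1\ge h+\frac{B}{4\log2}-\omega-1\ge h+B/4 .
\]
Summing over these arms and using $h\le5H/\eta$ proves (G5).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:post}}

\begin{proof}
\textbf{Coarse localization.} By (G2), $k/2-13z^2\le U_2\le k+z^2$. Substituting this, (G1) and Lemma~\ref{lem:crowd}(a,b) into \eqref{eq:grad}, we obtain
\begin{align*}
\partial_1\psi&\le-\eta\eps N/2&&\text{if }x_1\ge B+2w,\\
\partial_2\psi&\le-\eta(k+r)/4&&\text{if }x_1\le B+2w+1\text{ and }x_2\ge B+3w,\\
\partial_1\psi&\ge\eta\eps N&&\text{if }x_1\le\min\{B-w,x_2\}+1 .
\end{align*}
Apply Lemma~\ref{lem:density}(a) to each line, conditionally on the other coordinate. This bounds the probabilities of
\[
\{\theta_1>B+2w+1\},\quad\{\theta_1\le B+2w+1,\ \theta_2>B+3w+1\},\quad\{\theta_1\le\min\{B-w,\theta_2\}\}.
\]
Together with $\{\theta_1\ge\theta_2\}$, these events cover $\cR^c$. Hence
\begin{equation}\label{eq:coarse}
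\pi(\cR^c)\le\pi(\theta_1\ge\theta_2)+2e^{-\eta\eps N/2}+e^{-\eta(k+r)/4}.
\end{equation}

On the diagonal, $\frac d{dx}\psi(x,x)=-2x+\eta(A_1+A_2-U_1-U_2)$. By the same estimates, this is positive for $x\le B-C$ and negative for $x\ge B+2w$. So it vanishes at some $x^\circ\in[B-C,B+2w]$. From now on, $A_1$ and $A_2$ are evaluated at $(x^\circ,x^\circ)$.

\medskip\noindent\textbf{The bias.} At this point $\E_{\nu_j}s(\theta-x^\circ)$ depends only on $(L_j,n_j)$. Denote it by $\lambda(L_j,n_j)$, allowing real values of the second argument. Let $\Lambda=e^{1/2-x^\circ}\le C\eps$ and $v=e^{\theta-x^\circ}$. Since $s(\theta-x^\circ)=v/(1+v)$, Lemma~\ref{lem:crowd}(c) gives, for $L\le w$ and $n\le H^2$,
\begin{gather*}
\lambda(L,n)=\Lambda e^{\eta L}\big(1+O(H^4\eps)\big),\\
|\partial_n\lambda(0,n)|=\eta\,\Big|\mathrm{Cov}\Big(\frac v{1+v},\log(1+v)\Big)\Big|\le\E v^2\le C\Lambda\eps .
\end{gather*}

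Put $\lambda_0=\lambda(0,h)$ and $g=e^\eta-1$. By (G3), the difference $\lambda(L_j,n_j)-\lambda_0$ is $O(\Lambda\eps w)$ if $L_j=0$. It is $\Lambda(g+O(H^4\eps))$ if $L_j=1$, and it lies in $[\Lambda g,2\Lambda H]$ if $L_j\ge2$. Now (G4), (G5) and \eqref{eq:counts} give
\begin{align*}
A_1&\le N\big[\lambda_0+\Lambda\eps(gh+Cw)\big],\\
A_2&\ge\tau\big[\lambda_0-C\Lambda\eps w\big]&&\text{at every step},\\
A_2&\ge\tau\big[\lambda_0+\Lambda\eps(gh+gB/5-Cw)\big]&&\text{at late steps}.
\end{align*}
We have $\lambda_0\in[\Lambda/2,2\Lambda]$, and $h\le Cw$ at early steps. Therefore
\begin{equation}\label{eq:bias}
A_2\ge(1+b)\frac\tau NA_1,\qquad\text{where } b=\begin{cases}-C\eps w&\text{at early steps},\\ c\,\eps B&\text{at late steps}.\end{cases}
\end{equation}
Let $\beta=(1+b)(1+u)-1\le1$. For large $D$, we have $\beta\ge u/2$ at early steps and $\beta\ge c\eps B$ at late steps.

\medskip\noindent\textbf{The gradient across the diagonal.} Set $V_1=U_1+r/2+x^\circ/\eta$ and $V_2=U_2-r/2+x^\circ/\eta$. By \eqref{eq:grad} and the choice of $x^\circ$,
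\[
\nabla\psi(x^\circ,x^\circ)=\eta F\cdot(-1,1),\qquad\text{where }F=V_1-A_1=A_2-V_2 .
\]
Properties (G1) and (G2) give $V_1\ge(1+u)\eps N$ and $V_2\le k-z\sqrt k-z^2$. Substituting $A_1=V_1-F$ and $A_2=V_2+F$ into \eqref{eq:bias} yields
\begin{equation}\label{eq:F}
F\Big(1+(1+b)\frac\tau N\Big)\ge\beta k+z\sqrt k+z^2 .
\end{equation}
In particular $F>0$. By concavity, $\psi\le\psi^\circ:=\psi(x^\circ,x^\circ)$ on the whole region $x_1\ge x_2$.

It remains to find a point where $\psi$ is much larger than $\psi^\circ$. For $0\le\delta\le1$, we claim that
\begin{align}
\psi(x^\circ,x^\circ+\delta)-\psi^\circ&\ge\eta F\delta-2(r+A_2)\delta^2,\label{eq:move2}\\
\psi(x^\circ-\delta,x^\circ)-\psi^\circ&\ge\eta F\delta-2(r+A_1)\delta^2.\label{eq:move1}
\end{align}
By Jensen's inequality, each left side is at least the expected change in the joint log density, with the crowd drawn from \eqref{eq:nu} at $(x^\circ,x^\circ)$. The expected first-order term is $\eta F\delta$. Along the move in $x_i$, the second derivative has absolute value at most $1+3r/4+e\sum_jn_{ij}s(\theta_j-x^\circ)$. Its expectation is at most $4(r+A_i)$, which proves the claim.

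If $\tau\le N$, then \eqref{eq:F} gives $F\ge(z\sqrt k+z^2)/3$. Since $A_2\le k+F$, taking $\delta=\eta F/(4(r+k+F))$ in \eqref{eq:move2} gives
\[
\max\psi-\psi^\circ\ge\frac{\eta^2F^2}{8(r+k+F)}\ge cz^2=cB^4 .
\]
If $\tau>N$, then \eqref{eq:F} gives $F\ge\beta\eps N/3$. Since $r+A_1\le r+V_1\le3\eps N$, taking $\delta=\eta\beta/36$ in \eqref{eq:move1} gives
\[
\max\psi-\psi^\circ\ge c\,\eps N\beta^2 .
\]
The right side is at least $cH/B^2\ge B^4$ at early steps, and at least $cDH$ at late steps. We fix $D$ so that $cD\ge5$.

By \eqref{eq:grad}, $|\partial_i\psi|\le2K^2$, so Lemma~\ref{lem:density}(b) gives $\max e^\psi\le CK^4$. Thus
\[
\pi(\theta_1\ge\theta_2)\le16B^2e^{\psi^\circ}\le CB^2K^4\exp(\psi^\circ-\max\psi).
\]
Together with \eqref{eq:coarse}, and $k\ge\eps m$ at late steps, this proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:start}}

\begin{proof}
The likelihood of one duel lies in $[e^{-5B},1]$ on the support of the prior. After $n$ duels, every arm therefore has $p_a\ge e^{-5Bn}/K$. So the first $\lceil H^{1/4}\rceil$ selection ratios have product at least $\exp(-CBH^{1/2})$.

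Now suppose that $n\ge H^{1/4}$ duels of Stage 1 have been played. For $x_1\le w/8+1$, Lemma~\ref{lem:crowd}(b) and (G1) give
\[
\partial_1\psi\ge-2B+\eta n(cH^{-1/8}-\sqrt\eps)\ge cH^{1/8}.
\]
So $\pi(\theta_1\le w/8)\le1/K$ by Lemma~\ref{lem:density}(a). Every other arm has played at most once, and thus exceeds $w/8$ with probability at most $e^{5B-w^2/128}\le K^{-2}$. Hence $p_1\ge1-2/K$.

Arm 2 has not played, so by symmetry every unplayed crowd arm has $p_j=p_2$. Swapping coordinates $j$ and $2$ shows that a crowd arm which has played has $p_j\le e^{5B}p_2$. The selection ratio is therefore
\[
(m-n)\frac{2p_1p_2}{1-p_1^2}\ge\frac{p_1(m-n)}{m+1+ne^{5B}}\ge1-\frac{Ce^{9B}}K .
\]
The product of $N\le e^{4B}$ such ratios is at least $1/2$.

Throughout Stage 1, the log posterior density is $K$-Lipschitz in each coordinate. By Lemma~\ref{lem:density}(b), each coordinate has conditional density at most $eK$. So with probability at least $1/2$, all coordinates other than $\theta_2$ are below $2B-K^{-3}$. The coordinate $\theta_2$ is independent of them and has its prior law. Hence $p_2\ge K^{-3}\varphi(2B)/2\ge e^{-3B^2}$.

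Stage 2 changes posterior probabilities by a factor at most $e^{15Br}$, so $p_1,p_2\ge\exp(-CB^5)$ during it. Its $3r$ selection ratios have product at least $\exp(-CB^9)$. Multiplying the three products gives at least $\exp(-H^{2/3})$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:density}
\emph{(a)} Let $X$ have density $e^f$ on an interval that contains $y$ and $y+1$. If $f'\ge A$ to the left of $y+1$, then $\mathbb P(X\le y)\le e^{-A}$. If $f'\le-A$ to the right of $y$, then $\mathbb P(X\ge y+1)\le e^{-A}$.

\emph{(b)} Let $e^f$ be a probability density on $[-2B,2B]^d$, where $f$ is $M$-Lipschitz in each coordinate and $M\ge1$. Then $e^f\le(eM)^d$.
\end{lemma}

\begin{proof}
For (a), translate the tail by one unit. For (b), integrate over a cube of side $1/M$ inside the domain with a corner at the given point.
\end{proof}

\begin{lemma}\label{lem:count}
Let $X_t$ be a sum of adapted $\{0,1\}$-valued variables, and let $\bar X_t$ be the sum of their conditional means. Alternatively, let $X_t$ be a counting process with integrated intensity $\bar X_t$. For $\rho\in(0,1]$ and $a>0$, with probability at least $1-e^{-a}$,
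\[
X_t\le(1+\rho)\bar X_t+a/\rho\qquad\text{for all }t .
\]
\end{lemma}

\begin{proof}
The process $\exp(\rho X_t-(e^\rho-1)\bar X_t)$ is a nonnegative supermartingale. Apply Ville's inequality and $e^\rho-1\le\rho+\rho^2$.
\end{proof}

\begin{lemma}[\citealp{garivier}]\label{lem:garivier}
Let $\hat q_n$ be the mean of the first $n$ terms of an i.i.d.\ sequence with law $\mathrm{Ber}(q)$ or $\mathcal N(q,1)$. Let $I(x)=\kl(x,q)$ or $I(x)=(x-q)^2/2$, respectively. For $y>0$ and $T\ge2$,
\[
\mathbb P\Big(\max_{n\le T}nI(\hat q_n)\ge y\Big)\le2e\lceil y\log T\rceil e^{-y}.
\]
Integrating this tail gives $\E\exp(\min\{y,\max_{n\le T}nI(\hat q_n)\})\le Cy^2\log T$ for $y\ge1$.
\end{lemma}

\end{document}
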